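# An elementary proof of the excess risk bound for least squares in random subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maillard and Munos bounded the excess risk of truncated least squares in the span of $P$ Gaussian combinations of a countable family of features $(\varphi_i)$. We give a short, self-contained proof of their theorem, both in expectation and in high probability. Assume $N$ i.i.d. data, a target $f^*=\sum_i\alpha_i\varphi_i$ bounded by $L$, centered noise of conditional variance at most $\sigma^2$, and $B=\|\alpha\|^2\,\mathbb E\|\varphi(X)\|^2<\infty$. We show that the expected excess risk is at most $(\sigma^2+8L^2)P/(N+1)+3B/(P+1)$. With probability at least $1-\eta$ over the random features, the excess risk averaged over the data obeys the same bound with the last term replaced by $9B\lceil\log(1/\eta)\rceil/P$. The only tail estimate used is Markov's inequality, applied to disjoint blocks of features. The estimation error is treated by a short form of a known leave-one-out argument, proved in full.

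## 1 Introduction

Let $(x_j,y_j)_{j\le N}$ be i.i.d. observations in $\mathcal X\times\mathbb R$, with inputs of law $\mathcal P_{\mathcal X}$, such that

$$y_j=f^*(x_j)+\varepsilon_j,\qquad \|f^*\|_\infty\le L,\qquad \mathbb E[\varepsilon_j\mid x_j]=0,\qquad \mathbb E[\varepsilon_j^2\mid x_j]\le\sigma^2 .$$

The excess risk of a predictor $g$ for the squared loss is $\|f^*-g\|_{\mathcal P}^2=\int(f^*-g)^2\,d\mathcal P_{\mathcal X}$.

We are given measurable *initial features* $(\varphi_i)_{i\ge1}$ with $\|\varphi(x)\|^2=\sum_i\varphi_i(x)^2<\infty$ for every $x$. Throughout, we assume that

$$f^*=\sum_i\alpha_i\varphi_i\quad\text{with }\alpha\in\ell_2,\qquad \int\|\varphi\|^2\,d\mathcal P_{\mathcal X}<\infty,$$

and we put

$$B=\|\alpha\|^2\int\|\varphi\|^2\,d\mathcal P_{\mathcal X},\qquad \bar B=\|\alpha\|^2\sup_x\|\varphi(x)\|^2\ \ge B .$$

Logarithms are natural.

**Regression with random subspaces.** Draw i.i.d. coefficients $A_{p,i}\sim\mathcal N(0,1/P)$, independently of the data. Let $\mathcal G_P$ be the span of the *random features* $\psi_p=\sum_iA_{p,i}\varphi_i$, $1\le p\le P$. The estimator is

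$$\hat g=T_L\Big(\sum_{p=1}^P\hat\beta_p\psi_p\Big),\qquad \hat\beta=\Psi^\dagger (y_j)_{j\le N},\qquad \Psi_{j,p}=\psi_p(x_j),\tag{1}$$

where $\Psi^\dagger$ is the Moore–Penrose pseudo-inverse and $T_L(u)=\max(-L,\min(L,u))$. Thus $\hat g$ is a least-squares fit in $\mathcal G_P$, clipped to $[-L,L]$. We write $\mathbb E_{X,Y}$ for the expectation over the data with the features held fixed.

**Motivation.** Set

$$R(u)=c\max(\sigma^2,L^2)\frac{(\log N+1)P}{N}+\frac{8\log u}{P}\Big(8(1+\sqrt2)\bar B+L^2\Big),$$

where $c$ is a universal constant. The main result of Maillard and Munos [1, Theorem 9] consists of the two bounds

$$\mathbb E\|f^*-\hat g\|_{\mathcal P}^2\le R(P),\tag{2}$$

$$\mathbb P\Big(\mathbb E_{X,Y}\|f^*-\hat g\|_{\mathcal P}^2\le R(P/\eta)\Big)\ge1-\eta .\tag{3}$$

They require $u=P$, respectively $u=P/\eta$, to be large enough that $u\ge15\log u$.

Their proof introduces an auxiliary sample of inputs and applies a Johnson–Lindenstrauss lemma, extended to infinite sequences, on that sample. It returns to $\|\cdot\|_{\mathcal P}$ by Hoeffding's inequality. It then invokes [4, Theorem 11.3], which rests on covering numbers and a uniform deviation inequality. We show that none of these tools is needed.

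**Contribution.** The main simplification concerns (3). Instead of proving that one approximant of $f^*$ concentrates, we split the features into $k$ blocks and build one approximant from each. By Markov's inequality, each is good with probability at least $2/3$. The space $\mathcal G_P$ contains all of them, so it approximates $f^*$ well unless $k$ independent attempts all fail.

For the estimation error we follow the leave-one-out method of Forster and Warmuth [5] and of Mourtada, Vaškevičius and Zhivotovskiy [6]. We arrange it so that it needs no matrix inversion formula and no discussion of rank.

Section 2 proves two second-moment lemmas. Section 3 states the resulting bounds, valid for all $N,P\ge1$. It then deduces (2) for $P\ge2$ and (3) for $P/\eta\ge2$, with $c=9$. Section 4 compares the argument with earlier ones. The few lines leading from the lemmas to the theorems are in Appendices A and B.

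## 2 Two elementary estimates

### 2.1 Averaging a block of random features

Let $\xi_{p,i}=\sqrt P\,A_{p,i}$, which are i.i.d. standard Gaussian variables, and define

$$W_p(x)=\sum_i\xi_{p,i}\varphi_i(x)=\sqrt P\,\psi_p(x),\qquad Z_p=\sum_i\xi_{p,i}\alpha_i .$$

For each $x$, these series have independent centered terms with summable variances, so they converge almost surely and in mean square. We give a series the value $0$ where it diverges. Then $W_p$ is jointly measurable, and Tonelli's theorem shows that it lies almost surely in $L_2(\mathcal P_{\mathcal X})$.

**Lemma 1** *Let $S\subseteq\{1,\dots,P\}$ have $m\ge0$ elements. The function $g_S=\frac1{m+1}\sum_{p\in S}Z_pW_p$ belongs to $\mathcal G_P$ and satisfies*

$$\mathbb E\|f^*-g_S\|_{\mathcal P}^2\le\frac{3B}{m+1}.$$

**Proof:** Fix $x$ and put $b=\|\alpha\|^2\|\varphi(x)\|^2$. The variables $Z_p$ and $W_p(x)$ are centered Gaussian, with variances $\|\alpha\|^2$ and $\|\varphi(x)\|^2$, and $\mathbb E[Z_pW_p(x)]=f^*(x)$. By Cauchy–Schwarz,

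$$f^*(x)^2\le b,\qquad \operatorname{Var}\big(Z_pW_p(x)\big)\le\big(\mathbb EZ_p^4\;\mathbb EW_p(x)^4\big)^{1/2}=3b .$$

In the identity

$$(m+1)\big(g_S(x)-f^*(x)\big)=\sum_{p\in S}\big(Z_pW_p(x)-f^*(x)\big)-f^*(x),$$

the $m$ summands are independent and centered. The right side therefore has second moment at most $3mb+b\le3(m+1)b$. Divide by $(m+1)^2$ and integrate over $x$. ∎

The normalization by $m+1$ makes the empty block admissible. This is why no lower bound on $P$ is needed in Theorems 3 and 4.

### 2.2 Truncated least squares in a fixed space

**Lemma 2** *Let $\mathcal G$ be spanned by $P$ fixed measurable functions $\psi_1,\dots,\psi_P$, and define $\hat g$ by (1). Then*

$$\mathbb E_{X,Y}\|f^*-\hat g\|_{\mathcal P}^2\le\inf_{g\in\mathcal G}\|f^*-g\|_{\mathcal P}^2+(\sigma^2+8L^2)\frac{P}{N+1}.$$

**Proof:** Take $n=N+1$ i.i.d. observations. Let $g_j\in\mathcal G$ be the untruncated least-squares fit computed without observation $j$, and put

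$$d_j=g_j(x_j)-f^*(x_j),\qquad e_j=T_L(g_j(x_j))-f^*(x_j).$$

Since $x_j$ is independent of the $N$ observations that define $g_j$, we have $\mathbb Ee_j^2=\mathbb E_{X,Y}\|f^*-\hat g\|_{\mathcal P}^2$ for every $j$.

Let $\mathbf f=(f^*(x_l))_{l\le n}$, and let $H$ be the orthogonal projection of $\mathbb R^n$ onto $\{(g(x_l))_{l\le n}:g\in\mathcal G\}$. The matrix $H$ depends only on the inputs. Its diagonal entries $h_j=H_{jj}$ satisfy

$$h_j=\sum_lH_{jl}^2,\qquad \sum_jh_j=\operatorname{rank}H\le P.$$

Replace the response $y_j$ by $g_j(x_j)=\mathbf f_j+d_j$. Then $g_j$ is a least-squares fit to all $n$ observations, because it minimizes the sum of the other $N$ squared residuals and has residual zero at $j$. Its vector of values is therefore the image under $H$ of the modified response vector. Coordinate $j$ of this equality reads

$$(1-h_j)\,d_j=(H\mathbf f-\mathbf f)_j+\sum_{l\ne j}H_{jl}\varepsilon_l .\tag{4}$$

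Since $|f^*|\le L$, we have both $|e_j|\le|d_j|$ and $|e_j|\le2L$. As $1\le(1-h_j)^2+2h_j$, it follows that

$$e_j^2\le(1-h_j)^2d_j^2+8L^2h_j .\tag{5}$$

Given the inputs, the $\varepsilon_l$ are independent and centered, with variance at most $\sigma^2$. Hence (4) and (5) give

$$\mathbb E[e_j^2\mid x_1,\dots,x_n]\le(H\mathbf f-\mathbf f)_j^2+(\sigma^2+8L^2)h_j .$$

Sum over $j$. For any fixed $g\in\mathcal G$, the definition of $H$ gives $\|H\mathbf f-\mathbf f\|^2\le\sum_j(g(x_j)-f^*(x_j))^2$. Taking expectations,

$$n\,\mathbb E_{X,Y}\|f^*-\hat g\|_{\mathcal P}^2\le n\|f^*-g\|_{\mathcal P}^2+(\sigma^2+8L^2)P .$$

Divide by $n$ and take the infimum over $g$. ∎

## 3 Application to regression

### 3.1 Approximation error of the random subspace

Let $D=\inf_{g\in\mathcal G_P}\|f^*-g\|_{\mathcal P}^2$. This is a random variable, since the infimum can be taken over rational combinations of the $\psi_p$. Lemma 1 controls its mean when applied to all the features, and its tail when applied to $k$ disjoint blocks. The proof is in Appendix A.

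**Theorem 3** *Under the assumptions of Section 1, for all integers $P,k\ge1$,*

$$\mathbb ED\le\frac{3B}{P+1},\qquad \mathbb P\Big(D>\frac{9kB}{P}\Big)\le3^{-k}.$$

### 3.2 Bounds on the excess risk

Adding the estimation error of Lemma 2 yields the main result, proved in Appendix B.

**Theorem 4** *Under the assumptions of Section 1, for all $N,P\ge1$,*

$$\mathbb E\|f^*-\hat g\|_{\mathcal P}^2\le(\sigma^2+8L^2)\frac P{N+1}+\frac{3B}{P+1}.\tag{6}$$

*Moreover, for each $\eta\in(0,1)$, with probability at least $1-\eta$ over the random features,*

$$\mathbb E_{X,Y}\|f^*-\hat g\|_{\mathcal P}^2\le(\sigma^2+8L^2)\frac P{N+1}+\frac{9B\lceil\log(1/\eta)\rceil}{P}.\tag{7}$$

These bounds imply those of [1], with the same numerical constants.

**Corollary 5 (Theorem 9 of [1])** *Suppose $\bar B<\infty$ and take $c=9$. Then (2) holds whenever $P\ge2$, and (3) holds whenever $\eta>0$ and $P/\eta\ge2$.*

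**Proof:** The first term of (6) and (7) is at most $9\max(\sigma^2,L^2)P/N$. For (2), note that $3\le8(1+\sqrt2)\log P$ when $P\ge2$. Statement (3) is trivial if $\eta\ge1$. Otherwise, since $\lceil t\rceil\le2t$ for $t\ge1/2$,

$$9\lceil\log(1/\eta)\rceil\le9\lceil\log(P/\eta)\rceil\le18\log(P/\eta)\le8(1+\sqrt2)\log(P/\eta).$$

It remains to use $B\le\bar B$. ∎

The same numerical comparisons derive the approximation bounds of [1, Theorem 8] from Theorem 3. Indeed, the projection $g^*$ of $f^*$ onto $\mathcal G_P$ satisfies $\|f^*-T_Lg^*\|_{\mathcal P}^2\le D$.

**The condition on $P$.** The solutions $u\ge1$ of $u\ge15\log u$ satisfy either $u>61$ or $u<1.08$. Corollary 5 covers the whole first range. The second forces $P=1$ and is not intended in [1], whose Theorem 8 restates the condition as $P\ge20$.

In fact (2) is false for $P=1$, where $R(1)\to0$ as $N\to\infty$. Take two equally likely inputs, their indicators as initial features, and $f^*\equiv1=L$. With probability $1/2$ the two values of $\psi_1$ have opposite signs, and the excess risk is then at least $1/2$ for every $N$. Theorem 4 itself remains valid for $P=1$.

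**Choice of $P$.** Write $v=\sigma^2+8L^2$ and suppose $v,B>0$. Taking $P=\lceil\sqrt{3B(N+1)/v}\,\rceil$ in (6) gives

$$\mathbb E\|f^*-\hat g\|_{\mathcal P}^2\le2\sqrt{\frac{3vB}{N+1}}+\frac v{N+1}.$$

This rate has no logarithmic factor. It applies to the two examples of [1], for targets with $\alpha\in\ell_2$.

**Example 1: Brownian sheets.** If the $W_p$ are standard Brownian sheets on $[0,1]^d$, then $\|\varphi(x)\|^2=\operatorname{Var}W_p(x)\le1$. Hence $B\le\|\alpha\|^2$. This is the squared Cameron–Martin norm of $f^*$ when $(\varphi_i)$ is an orthonormal basis of the Cameron–Martin space.

**Example 2: Scrambled wavelets.** Suppose that the initial features of scale $j\ge0$ are bounded by $\lambda2^{-j(s-d/2)}$, with $s>d/2$, and that at most $M$ of them are nonzero at any point. This holds for bounded, compactly supported wavelets rescaled as in [1]. Summing over the scales gives $B\le M\lambda^2\|\alpha\|^2/(1-2^{d-2s})$.

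## 4 Discussion

**The role of Gaussian coefficients.** Gaussianity was used only through the inequality $\mathbb E(\sum_ia_i\xi_{p,i})^4\le3\|a\|^4$. For independent centered coefficients of unit variance and finitely supported $a$,

$$\mathbb E\Big(\sum_ia_i\xi_{p,i}\Big)^4=3\|a\|^4+\sum_ia_i^4\big(\mathbb E\xi_{p,i}^4-3\big).$$

If all fourth moments are at most $3$, the inequality follows, and it extends to $a\in\ell_2$ by Fatou's lemma. Theorems 3 and 4 thus hold unchanged for such coefficients, for instance for random signs.

**Related works.** The estimator was introduced for finitely many initial features in [2]. The infinite-dimensional theory is developed in [1, 3]. Each of our three steps has precedents.

*Approximation in expectation.* Up to normalization, $g_S$ is the empirical estimate used in [1], whose Lemma 7 computes its variance by expanding a fourfold sum. Kabán [7] used the corresponding second-moment identity to avoid the Johnson–Lindenstrauss lemma and its logarithmic factor, in expectation and for fixed design. Thanei, Heinze and Meinshausen [8] refined her bound by shrinking the comparison vector. Lemma 1 is a cruder form of these computations, in which Cauchy–Schwarz replaces the expansion.

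*Approximation in high probability.* The argument of [1] proves concentration for a single average of all the features. Analyses of other random feature models do likewise: Rahimi and Recht [9] use the bounded differences inequality, and Lanthaler and Nelsen [10] use truncation and Bernstein's inequality. Appendix A uses independent repetition instead. This is a standard way to raise a success probability, notably in matrix sketching; see Sarlós [11] and Woodruff [12, Section 2.3]. There the algorithm must identify a successful trial. Here the blocks exist only in the proof, since Lemma 2 compares $\hat g$ with every element of $\mathcal G_P$. We do not know of an earlier proof of (3) along these lines.

*Estimation.* Lemma 2 is a variant of [6, Theorem 1], which builds on [5]. That theorem already removes the factor $\log N$ from [4, Theorem 11.3] and has leading constant one. It assumes $\mathbb E[Y^2\mid X]\le m^2$ and truncates at $m$, whereas (1) truncates at $L$. The leave-one-out scheme, and the use of truncation to pay for points of high leverage $h_j$, are taken from [6]. In [6] the leverage identity is obtained from the Sherman–Morrison formula, with a separate argument in the singular case. We obtain (4) in all cases at once by substituting the prediction for the deleted response, a device due to Craven and Wahba [13].

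In particular, the logarithm-free order of (6) is what one obtains by combining the methods of [6] and [7], and we do not claim it as a new phenomenon. Relative to that combination, the present proof drops the exact moment computation, the matrix inversion formula and the rank distinction. It also obtains the high-probability half of the theorem from the same second-moment bound, with no further tool.

## 5 Conclusion

Both forms of the Maillard–Munos bound follow from two variance computations, the leave-one-out identity (4), and Markov's inequality on independent blocks. The resulting bounds have explicit constants and contain neither $\log N$ nor $\log P$. As in [1], the probability in (7) refers to the random features only. We make no claim about deviations with respect to the training data.

## References

[1] O.-A. Maillard and R. Munos. Manuscript on least-squares regression with Brownian motions and scrambled wavelets, INRIA. All theorem and lemma numbers quoted from [1] refer to this version. See also *Scrambled objects for least-squares regression*, NIPS 2010, 1549–1557.

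[2] O.-A. Maillard and R. Munos. Compressed least-squares regression. *NIPS*, 2009, 1213–1221.

[3] O.-A. Maillard and R. Munos. Linear regression with random projections. *Journal of Machine Learning Research* 13 (2012), 2735–2772.

[4] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[5] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64 (2002), 76–102.

[6] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

[7] A. Kabán. New bounds on compressive linear least squares regression. *AISTATS*, 2014.

[8] G.-A. Thanei, C. Heinze and N. Meinshausen. Random projections for large-scale regression. arXiv:1701.05325, 2017.

[9] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. *NIPS*, 2008.

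[10] S. Lanthaler and N. H. Nelsen. Error bounds for learning with vector-valued random features. arXiv:2305.17170, 2023.

[11] T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

[12] D. P. Woodruff. Sketching as a tool for numerical linear algebra. arXiv:1411.4357, 2014.

[13] P. Craven and G. Wahba. Smoothing noisy data with spline functions. *Numerische Mathematik* 31 (1979), 377–403.

## A Proof of Theorem 3

**Proof:** For every $S\subseteq\{1,\dots,P\}$ we have $D\le\|f^*-g_S\|_{\mathcal P}^2$, because $g_S\in\mathcal G_P$.

**Bound in expectation.** Apply Lemma 1 with $S=\{1,\dots,P\}$.

**Bound in high probability.** Choose $k$ disjoint sets $S_1,\dots,S_k\subseteq\{1,\dots,P\}$ of size $m=\lfloor P/k\rfloor$, all empty if $k>P$. The errors $\|f^*-g_{S_r}\|_{\mathcal P}^2$ are independent, since they depend on disjoint sets of rows of $(\xi_{p,i})$. By Lemma 1, each has mean at most $3B/(m+1)\le3kB/P$. By Markov's inequality, each exceeds $9kB/P$ with probability at most $1/3$ (with probability $0$ if $B=0$). Therefore

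$$\mathbb P\Big(D>\frac{9kB}P\Big)\le\prod_{r=1}^k\mathbb P\Big(\|f^*-g_{S_r}\|_{\mathcal P}^2>\frac{9kB}P\Big)\le3^{-k}.\qquad∎$$

## B Proof of Theorem 4

**Proof:** The features are independent of the data, so Lemma 2 applies conditionally on them:

$$\mathbb E_{X,Y}\|f^*-\hat g\|_{\mathcal P}^2\le D+(\sigma^2+8L^2)\frac P{N+1}.$$

The first bound of Theorem 3 now gives (6). The second, with $k=\lceil\log(1/\eta)\rceil$, gives (7), because $3^{-k}\le e^{-k}\le\eta$. ∎
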